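\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}

\begin{document}

\title{Density-valued VAR Networks from One Observation per Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The densities in a density-valued vector autoregression are seen only through samples, and existing theory requires these samples to be large. We show that one observation per density is enough to recover the directed network. We study the spline-mixture VAR with latent factors of Matsuda and Haddad, with fixed numbers of regions and basis functions and an unknown innovation distribution. The factors follow a linear state equation of unknown dimension and need not be strong. Under generic root and rank conditions, one draw per region and period identifies every edge and its sign, and two draws identify the coefficients. We give an estimator with error $T^{-1/2+o(1)}$ over $T$ periods, and prove that the rate $T^{-1/2}$ is unattainable for any fixed number of draws. The estimator continues the autocovariance generating function into the unit disc, where the network, the factors and the nonlinearity of the transform produce different poles. When the factor dynamics are unrestricted, no fixed number of draws identifies the network, whereas a multiple of $\log T$ draws gives the rate $T^{-1/2}$.
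\end{abstract}

\section{Introduction}
\label{sec:intro}

Surveillance systems often report individual measurements by region and week, and one would like to know whether the distribution in one region leads the distribution in another. \citet{MH} ask this question for SARS-CoV-2 cycle threshold values in twenty Brazilian regions. They fit a B-spline mixture to each region-week cell and apply a generalized logit transform to the weights. The transformed weights follow a vector autoregression (VAR) with latent factors, whose off-diagonal coefficients define a Granger network.

Their asymptotic theory treats the fitted weights as data. The cells, however, are small. Each mixture has 16 weights, and in 13 of the 20 regions the lower quartile of the weekly sample size is below 16. Eighteen regions have empty weeks. A prior is therefore needed to fit the densities, and the authors find that the detected network appears or disappears with the strength of this prior. This raises a basic question: is the network of the true densities determined by the data at all, when no single density can be estimated?

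Three difficulties occur together. The map from the VAR coordinates to the distribution of an observation is nonlinear, and a finite sample gives no unbiased estimate of those coordinates, so the usual corrections for additive measurement error do not apply. The innovation distribution is unknown, so the nonlinearity cannot be integrated out. Finally, the factors pass through the same nonlinear map, after which their contribution to the covariances need not have low rank.

Our contribution is threefold. First, we prove that one draw per cell identifies the signed network and that two draws identify its coefficients (Theorem~\ref{thm:id}). The factors may be any stable finite-order VARMA process, subject to generic root and rank conditions. Second, we construct an estimator with error $T^{-1/2+o(1)}$, which recovers the network exactly with probability tending to one (Theorem~\ref{thm:rate} and Corollary~\ref{cor:network}). Replacing every density by one or two draws from it therefore costs less than any power of $T$. It does cost something: the $o(1)$ cannot be removed for any fixed cell size (Theorem~\ref{thm:lower}). Third, we show that a restriction on the factors is necessary for these results, and that cells of logarithmic size remove the need for it (Theorem~\ref{thm:free}).

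The main estimator uses no density estimates, no prior and no choice of the number of factors. To find the network, it does not even need to know the transform.

\section{Related Work}
\label{sec:lit}

\subsection{Density-valued time series}

Autoregressions for densities have been built from transformations to a linear space \citep{PM,MH} and from the Wasserstein or spherical geometry \citep{ZKP,JB,ZhuM}. The theory in this area takes the densities as observed, or lets the number of draws per density grow until the first-stage error is negligible. For regression on observed covariates, \citet{ZhouM} allow some distributions to be sparsely sampled. Their rate still contains the inverse square root of the expected sample size, which must diverge. In our main results all cell sizes may stay bounded, and the regressors are themselves unobserved densities.

\subsection{Latent factor components}

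\citet{MH} adapt the estimator of \citet{Bai}, with strong factors and a diverging number of basis functions. For linear panels, \citet{MW} allow the number of factors to be overstated, and \citet{AWZ} allow weak factors. These methods need two large dimensions and a directly observed linear model. Here only $T$ diverges, and the linear model is hidden. We separate the factors from the network through a particular feature of the density-valued VAR: one scalar coefficient acts on all $J$ coordinates of a density, so each root of the network is repeated at least $J$ times.

\subsection{Latent autoregressions and Granger networks}

The closest work concerns latent autoregressions behind discrete outcomes. For a Gaussian latent process, observed moments can be converted to latent ones through an explicit link \citep{BMS,Jia,DLP}. This conversion uses the Gaussian law. \citet{MKS} study the Granger network of a latent VAR behind conditionally independent counts. \citet{HS} identify hidden Markov dynamics nonparametrically under injectivity conditions. Those conditions fail here, because the state is continuous while a cell of fixed size depends on its distribution through finitely many moments. We know of no earlier nearly parametric rate for a latent VAR with unknown innovation law and multinomial observations, even for one unit and without factors. Our lower bound is similar in spirit to the zero-information result of \citet{Cham} for binary panels, with a different construction.

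Several of our tools are classical. The spectrum of a linear Markov evolution is generated by that of its drift; see \citet{MPP} for the Gaussian case, and \citet{AT} for the Appell polynomials that replace Hermite polynomials for other laws. Reading spectra from the poles of a transformed correlation function goes back to \citet{Ruelle}. We also use the fast convergence of Pad\'e approximants to meromorphic functions \citep{Nuttall} and Hankel realization \citep{HK}. The versions we need are proved below. The new step is a quantitative one: a linear filter can remove the whole nonlinearity, for every innovation law, much faster than it amplifies sampling noise.

\section{Method}
\label{sec:met}

\subsection{Sampling from B-spline mixtures}

Fix $C\ge2$ regions and $J\ge2$, and put $N=CJ$. Let $\phi_1,\ldots,\phi_{J+1}$ be linearly independent bounded densities on a compact interval, such as normalized B-splines. For $y\in\R^J$ let
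\[
\pi_j(y)=\frac{\exp(y_j)}{1+\sum_{i=1}^J\exp(y_i)}\quad(j\le J),\qquad
\pi_{J+1}(y)=1-\sum_{j=1}^J\pi_j(y),
\]
and write $\pi=(\pi_1,\ldots,\pi_J)'$. As in \citet{MH}, the density of region $c$ at time $t$ is $\sum_jw_{t,c,j}\phi_j$, where
\[
w_{t,c,j}=s_\delta\,\pi_j(Y_{t,c})-\delta,\qquad s_\delta=1+(J+1)\delta,\qquad \delta\ge0.
\]
We require the weights to be nonnegative almost surely. This is automatic if $\delta=0$, and it makes $Y_{t,c}$ bounded if $\delta>0$.

The vectors $Y_{t,c}\in\R^J$ are latent. Given the whole latent process, we observe independent draws $x_{t,c,i}$, $i=1,\ldots,n_{t,c}$, from the density of cell $(t,c)$, for $t=1,\ldots,T$. The sizes $n_{t,c}$ are nonrandom and may be zero.

Choose bounded functions $b_1,\ldots,b_{J+1}$ with $\int b_i\phi_j=1\{i=j\}$, and put $b=(b_1,\ldots,b_J)'$. The conditional mean of $b(x_{t,c,i})$ is $g(Y_{t,c})$, where $g(y)=s_\delta\pi(y)-\delta\mathbf 1$. The average Jacobians
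\begin{equation}
D_c=E\nabla g(Y_{t,c})=s_\delta E\{\diag\,\pi(Y_{t,c})-\pi(Y_{t,c})\pi(Y_{t,c})'\}
\label{eq:D}
\end{equation}
are symmetric positive definite. Put $D=\diag(D_1,\ldots,D_C)$. On stacked vectors, $g$ acts region by region.

\subsection{Density-valued VAR models with latent factors}

\subsubsection{Model description}

The stacked vector $Y_t\in\R^N$ is the stationary solution of
\begin{align}
Y_t&=\mu+\sum_{k=1}^p(V_k\otimes I_J)Y_{t-k}+\Lambda f_t+\varepsilon_t,\label{eq:var}\\
f_t&=\Phi f_{t-1}+u_t,\qquad f_t\in\R^r.\label{eq:factor}
\end{align}
For $c\ne d$, there is an edge $d\to c$ at lag $k$ when $V_{k,cd}\ne0$. The order $p$ is known. The dimension $r$, the matrices $\Lambda$ and $\Phi$, and the law of $(\varepsilon_t,u_t)$ are unknown. By stacking lags, \eqref{eq:factor} covers VARMA factors.

Let $\V$ be the $pC\times pC$ companion matrix of $V_1,\ldots,V_p$. Let $S_t$ be the vector $(Y_t',\ldots,Y_{t-p+1}',f_t')'$ minus its mean. Then
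\[
S_t=AS_{t-1}+\eta_t,\qquad Y_t=EY_t+HS_t,\qquad
A=\begin{pmatrix}\V\otimes I_J&*\\0&\Phi\end{pmatrix},
\]
where $\eta_t$ is the centered innovation, $H$ selects the first $N$ coordinates, and $*$ is $\Lambda\Phi$ with zeros below it. Put
\[
m=pC+r,\qquad B=\Cov\{S_t,g(Y_t)\}.
\]

Draws from different periods reveal the autocovariances and their generating function,
\[
\Gamma(h)=\Cov\{g(Y_{t+h}),g(Y_t)\},\qquad G(z)=\sum_{h\ge1}\Gamma(h)z^{-h}.
\]
We shall see that $G$ is meromorphic on $\mathbb C\setminus\{0\}$, with three kinds of poles: eigenvalues of $\V$, eigenvalues of $\Phi$, and products of two or more of these. The products are created by the nonlinearity of $g$, and there may be infinitely many of them. The poles of the first kind determine the matrices
\[
W_k=D(V_k\otimes I_J)D^{-1},\qquad\text{with blocks}\qquad W_{k,cd}=V_{k,cd}\,D_cD_d^{-1}.
\]
Since $\tr(D_cD_d^{-1})>0$, the number $\omega_{k,cd}=J^{-1}\tr\,W_{k,cd}$ is a positive multiple of $V_{k,cd}$.

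\subsubsection{Estimation}
\label{sec:est}

Let $L=\lceil\log T\rceil$ and $\epsilon_T=L^2T^{-1/2}$. For a polynomial $q(z)=\sum_jq_jz^j$, write $\|q\|_1=\sum_j|q_j|$ and $(q\star\Gamma)(h)=\sum_jq_j\Gamma(h+j)$. Matrix norms are operator norms. If any step below is undefined, the estimates are set to zero.

\paragraph{Step 1: Autocovariances.}
Let $O_{t,c}$ be the mean of $b(x_{t,c,i})$ in a nonempty cell, and let $\bar O_c$ be its average over the nonempty cells of region $c$. For $1\le h\le2L$, block $(c,d)$ of $\hat\Gamma(h)$ is the average of $O_{t+h,c}O_{t,d}'$ over all available $t$, minus $\bar O_c\bar O_d'$.

\paragraph{Step 2: A short annihilating filter.}
Let $\hat M\le L$ be the smallest degree for which some real monic polynomial $\hat q$ satisfies the convex constraints
\[
\|\hat q\|_1\le2^{\hat M},\qquad
\max_{1\le h\le L}\|(\hat q\star\hat\Gamma)(h)\|\le2^{\hat M+1}\epsilon_T.
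\]
Take any such $\hat q$ and define
\[
\hat G(z)=\frac1{\hat q(z)}\sum_{1\le h\le j\le\hat M}\hat q_j\hat\Gamma(h)z^{j-h}.
\]

\paragraph{Step 3: Poles and their ranks.}
Link two roots of $\hat q$ if their distance is at most $L^{-2}$, and call the connected components \emph{clusters}. Choose one root in each cluster as its \emph{center}, and discard clusters whose center has modulus above one. For a cluster $\mathcal K$, let $\hat R_j(\mathcal K)$ be the sum of the residues of $z^j\hat G(z)$ over $\mathcal K$. The \emph{rank} of $\mathcal K$ is the number of singular values above $1/L$ of the block Hankel matrix $(\hat R_{i+j}(\mathcal K))_{0\le i,j<pN}$. A cluster is \emph{active} if its rank is positive.

\paragraph{Step 4: Removing the nonlinearity and the factors.}
An active cluster is \emph{composite} if its center is within $L^{-1/2}$ of a product of between $2$ and $L$ centers of active clusters, with repetition allowed. Select the non-composite clusters of rank at least $J$, in decreasing order of the modulus of their centers, until their ranks sum to at least $pN$. Let $\hat R_j$ be the real part of the sum of $\hat R_j(\mathcal K)$ over the selected clusters.

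\paragraph{Step 5: Yule--Walker equations.}
With block row index $1\le k\le p$ and block column index $0\le j<pN$, put
\begin{equation}
\hat{\mathcal X}=(\hat R_{j+p-k})_{k,j},\qquad
\hat{\mathcal Y}=(\hat R_{j+p})_j,\qquad
(\hat W_1,\ldots,\hat W_p)=\hat{\mathcal Y}\hat{\mathcal X}'(\hat{\mathcal X}\hat{\mathcal X}')^{-1},
\label{eq:YW}
\end{equation}
and $\hat\omega_{k,cd}=J^{-1}\tr\,\hat W_{k,cd}$. If some cells have two draws, put $\tilde b=(b+\delta\mathbf 1)/s_\delta$, and let $\hat D_c$ be the average over those cells of
\begin{equation}
s_\delta\{\diag\,\tilde b(x_{t,c,1})-\tilde b(x_{t,c,1})\tilde b(x_{t,c,2})'\}.
\label{eq:Dhat}
\end{equation}
Then set $\hat V_{k,cd}=J^{-1}\tr(\hat D_c^{-1}\hat W_{k,cd}\hat D_d)$.

\subsection{Asymptotic Theory}
\label{sec:asympt}

Only $T$ diverges in what follows.

\paragraph{Assumption A (Innovations).}
The vectors $(\varepsilon_t,u_t)$ are independent and identically distributed, and $E\|(\varepsilon_t,u_t)\|^k\le(K_0k)^{K_0k}$ for some $K_0$ and all $k\ge1$.

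\medskip\noindent
\textit{Remark.} The innovations may be discrete or skewed, and $\varepsilon_t$ and $u_t$ may depend on each other in any way. Bounded, Gaussian and exponential-tailed laws are all covered.

\paragraph{Assumption B (Roots).}
\begin{enumerate}[(i)]
\item $A$ has spectral radius below one, and $V_p$ is nonsingular.
\item $\V$ and $\Phi$ have no common eigenvalue, and each nonzero eigenvalue of $\Phi$ has algebraic multiplicity less than $J$.
\item No nonzero eigenvalue of $A$ is a product of two or more eigenvalues of $A$, with repetition allowed.
\end{enumerate}

\paragraph{Assumption C (Relevance).}
For every $\zeta\ne0$ and every complex vector $v\ne0$:
\begin{enumerate}[(i)]
\item $\Phi v=\zeta v$ implies $\Lambda v\ne0$;
\item $v'A=\zeta v'$ implies $v'B\ne0$.
\end{enumerate}

\noindent
\textit{Remark.} Part (i) excludes factor modes that never reach $Y_t$. Part (ii) is an instrument relevance condition: each persistent mode of the state is correlated with the observed weights. Repeated roots, complex roots and Jordan blocks are allowed, and $r$ may exceed $N$.

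\paragraph{Assumption D (Cell sizes).}
There is $\gamma_0>0$ such that, for all large $T$, all $c,d$ and all $1\le h\le2L$, at least $\gamma_0T$ values of $t\le T-h$ have $n_{t+h,c}\ge1$ and $n_{t,d}\ge1$.

\medskip
Assumption D holds when every cell has exactly one draw. The next result describes the sense in which Assumptions B and C are generic.

\begin{proposition}[Genericity]
\label{prop:generic}
\begin{enumerate}[(i)]
\item Prescribe any set of zeros among the off-diagonal entries of $V_1,\ldots,V_p$. Then Assumption B holds for Lebesgue almost all stable values of the remaining entries and of $\Phi$.
\item Suppose that Assumption C holds with $\Cov(S_t,Y_t)$ in place of $B$, which is the relevance condition for observed densities. If the innovations are Gaussian, Assumption C holds. If they are bounded, it holds for the rescaled process $EY_t+\tau(Y_t-EY_t)$, for all but finitely many $\tau\in(0,1]$.
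\end{enumerate}
\end{proposition}

\begin{theorem}[Identification]
\label{thm:id}
Fix $C$, $J$, $p$ and the basis. Within the class of models satisfying Assumptions A--C, the following hold.
\begin{enumerate}[(i)]
\item The laws of the pairs $(x_{t+h,c,1},x_{t,d,1})$, $h\ge1$, determine $W_1,\ldots,W_p$. In particular, they determine whether each $V_{k,cd}$ is positive, negative or zero. The value of $\delta$ need not be known.
\item If $\delta$ and the laws of the pairs $(x_{t,c,1},x_{t,c,2})$ are also given, then $V_1,\ldots,V_p$ are determined.
\end{enumerate}
\end{theorem}

To compare upper and lower bounds, we let the model vary with $T$. A sequence of models is \emph{regular} if the following hold. The dimensions, the basis and $\delta$ are fixed. Assumptions A and D hold with fixed constants. The matrices $(V_1,\ldots,V_p,\Lambda,\Phi,B,D)$ converge to a limit that satisfies Assumptions B and C and has nonsingular $D$. A fixed model satisfying Assumptions A--D is a regular sequence.

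\begin{theorem}[Nearly parametric rate]
\label{thm:rate}
For every regular sequence there is a constant $K$ such that, with
\[
\Delta_T=T^{-1/2}\exp\bigl\{K(\log T)^{m/(m+1)}\log\log T\bigr\}=T^{-1/2+o(1)},
\]
the following hold with probability tending to one.
\begin{enumerate}[(i)]
\item $\max_k\|\hat W_k-W_k\|\le\Delta_T$.
\item If each region has at least $\gamma_0T$ cells with two or more draws, then $\max_k\|\hat V_k-V_k\|\le\Delta_T$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Network recovery]
\label{cor:network}
Let $\tau_T=T^{-1/2}\exp(L/\log L)$. Along every regular sequence, the intervals $\hat\omega_{k,cd}\pm\tau_T$ cover all the $\omega_{k,cd}$ with probability tending to one. With probability tending to one, the rule $|\hat\omega_{k,cd}|>\tau_T$ therefore selects no false edge, and it selects, with the correct sign, every edge with $|V_{k,cd}|/\tau_T\to\infty$.
\end{corollary}

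The rate comes from two orders of growth. Consider the filter whose roots are all products of at most $\ell$ eigenvalues. It has about $\ell^m$ terms, and its use amplifies sampling error by roughly $\exp(K\ell^m)$. Lemma~\ref{lem:filter} shows that it reduces the autocovariances to $\exp(-\gamma\ell^{m+1})$, whatever the innovation law. The choice $\ell^{m+1}\asymp\log T$ thus removes the bias at a subpolynomial cost. Step 2 finds an equally short filter without knowing the eigenvalues or $m$.

\begin{theorem}[The root-$T$ rate is unattainable]
\label{thm:lower}
Fix $C,J\ge2$, $\delta\ge0$ and $n\ge1$, and let all cells have size $n$. There are a fixed model without edges that satisfies Assumptions A--D, and a regular sequence with the same limit and $\sqrt T\,V_{1,12}\to\infty$, such that the total variation distance between the two laws of the data tends to zero. Both have $p=1$ and one scalar MA(1) factor. Hence no estimator of $V_{1,12}$ or of $\omega_{1,12}$ has error $O_p(T^{-1/2})$ along every regular sequence.
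\end{theorem}

\paragraph{Remark on the transform.}
The recovery of $W_k$ in Theorems~\ref{thm:id} and~\ref{thm:rate} uses only three properties of $g$: it is bounded, its $k$th derivative is bounded by $(K_0k)^{K_0k}$, and its average Jacobian is nonsingular. It therefore holds for unknown, region-specific links with these properties, and the nonzero blocks of $W_k$ still give the network. One need not know the coordinates in which the densities evolve linearly.

\subsection{Unrestricted factor dynamics}

\citet{MH} impose no dynamic model on the factors. We now drop \eqref{eq:factor} and stationarity, and keep \eqref{eq:var} and the sampling scheme. Put $Z_t=(Y_{t-1}',\ldots,Y_{t-p}')'$ and $V=(V_1,\ldots,V_p)$.

\paragraph{Assumption E (Unrestricted factors).}
We have $\delta>0$, and the matrix $(\mu,\Lambda)$ has rank less than $J/2$. The sequence $f_t$ is arbitrary, random or not. The error $\varepsilon_t$ has mean zero and uniformly bounded second moments, and is independent of $\{(Y_s,\varepsilon_s):s<t\}$. The smallest eigenvalue of $T^{-1}\sum_{t>p}Z_tZ_t'$ exceeds a positive constant with probability tending to one.

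\begin{theorem}[Cell sizes under unrestricted factors]
\label{thm:free}
Let $J\ge3$ and $\delta>0$.
\begin{enumerate}[(i)]
\item For every $n$ there are two stationary models satisfying Assumption E, one with no edges and one with $V_{1,12}>0$, which give the same law to the data when all cells have size $n$.
\item There are $n_0$ and $\gamma>0$, depending only on $\delta$ and the basis, and an estimator $\check V$ with the following property. If Assumption E holds and all cells have size at least $n=n_T\ge n_0$, then
\[
\|\check V-V\|=O_p\{T^{-1/2}+\exp(-\gamma n)\}.
\]
\end{enumerate}
\end{theorem}

In the second model of part (i), the factor depends nonlinearly on the errors. We do not claim this non-identification for factors that are independent of the errors. Part (ii) covers deterministic and trending factors of any strength, and gives the rate $T^{-1/2}$ once $n\ge(2\gamma)^{-1}\log T$. Its estimator combines unbiased estimation of an approximating polynomial, as in \citet{WY}, with a rank argument of the kind used for identification by \citet{MW}.

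\section{Conclusion}
\label{sec:conc}

The Granger network of a density-valued VAR can be learned without learning any of the densities. With linear factor dynamics, one draw per cell gives the signed network and two give its coefficients. The rate is $T^{-1/2+o(1)}$, and it cannot be improved to $T^{-1/2}$. With unrestricted factors, bounded cells do not suffice and logarithmic cells do.

The results are asymptotic. The thresholds in Section~\ref{sec:est} were chosen for the proofs, and we make no claim about performance on series as short as the Brazilian one. The exact order of the subpolynomial factor remains open, as does a limit distribution. Our lower bound uses discrete errors $\varepsilon_t$, so it does not settle the rate under smooth innovation densities. Singular $V_p$ and roots that violate Assumption B are also not covered by the main results.

\section{Appendix}

We first prove the results of the main text, and then the lemmas on which they rest. The letters $K$ and $\gamma$ denote positive constants that do not depend on $T$ and may change from line to line.

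Along a regular sequence, we fix $\kappa<1$ and a Euclidean norm on the state space in which $\|A\|\le\kappa$ for all large $T$. Let $\rho_1,\ldots,\rho_m$ list the eigenvalues of $\V$ and $\Phi$ with multiplicity. Since $A$ is block triangular, $\chi(z)=\prod_i(z-\rho_i)$ satisfies $\chi(A)=0$. For a multi-index $\alpha$ put $\rho^\alpha=\prod_i\rho_i^{\alpha_i}$, and let
\[
\mathcal P=\{\rho^\alpha:|\alpha|\ge2\}.
\]
For a set $U$ bounded away from zero, $R_j(U)$ is the sum of the residues of $z^jG(z)$ in $U$, and $\mathcal H(U)=(R_{i+j}(U))_{0\le i,j<pN}$. We define $\hat R_j(U)$ in the same way from $\hat G$. Let $3\varrho$ be the smallest modulus of a nonzero eigenvalue of the limit of $A$, and let $\mathcal Z$ be the set of eigenvalues of $A$ of modulus above $2\varrho$. For large $T$, all other eigenvalues have modulus below $\varrho/2$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
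The laws in (i) determine $\Gamma(h)$ for $h\ge1$, and hence the meromorphic function $G$ of Lemma~\ref{lem:filter}. By that lemma, each nonzero pole of $G$ is an eigenvalue of $A$ or lies in $\mathcal P$. By Lemma~\ref{lem:hankel}(i), each nonzero eigenvalue is a pole. Assumption B(iii) now shows that the nonzero eigenvalues are exactly the poles that are not products of two or more poles.

Among these, the eigenvalues of $\V$ are those for which $\mathcal H(\{\zeta\})$ has rank at least $J$, again by Lemma~\ref{lem:hankel}(i). Lemma~\ref{lem:hankel}(ii) then determines $W_1,\ldots,W_p$, and $\omega_{k,cd}$ has the sign of $V_{k,cd}$.

For (ii), the expectation of \eqref{eq:Dhat} is \eqref{eq:D}, and $V_{k,cd}=J^{-1}\tr(D_c^{-1}W_{k,cd}D_d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:network}]
We take $T$ large and work on the event of Lemma~\ref{lem:acov}. Let $q^*$, $M$ and $\Delta_T^*=L^{9M}\epsilon_T$ be as in Lemma~\ref{lem:pade}. Since $M=O(L^{m/(m+1)})$, it suffices to bound the errors by $K\Delta_T^*$. Note that $\Delta^*_T=o(1/L)$. Call a cluster \emph{outer} if its center has modulus in $[\varrho,1]$.

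\paragraph{Step 1 (Residues of outer clusters).}
Let $\mathcal K$ be outer. Because $2ML^{-4}=o(L^{-2})$, there is $s\in[L^{-2}/4,L^{-2}/3]$ that differs by at least $L^{-4}$ from the distance between $\mathcal K$ and each root of $q^*$. Let $U_{\mathcal K}$ be the open $s$-neighborhood of $\mathcal K$.

These neighborhoods are disjoint, and $U_{\mathcal K}$ contains no root of $\hat q$ outside $\mathcal K$. All of its points are within $2/L$ of the center. Its boundary has length at most $2\pi sM\le1$ and is at distance at least $L^{-4}$ from all roots of $\hat qq^*$. Lemma~\ref{lem:pade} gives
\begin{equation}
\|\hat R_j(\mathcal K)-R_j(U_{\mathcal K})\|\le\Delta_T^*,\qquad0\le j\le2pN.
\label{eq:res}
\end{equation}
In particular, if $\mathcal K$ is active, then $U_{\mathcal K}$ meets $\mathcal Z\cup\mathcal P$. It cannot meet both sets, by Lemma~\ref{lem:hankel}. If it meets $\mathcal Z$, then Lemma~\ref{lem:hankel}(i) and Weyl's inequality show that the rank of $\mathcal K$ is the total algebraic multiplicity of the eigenvalues of $A$ in $U_{\mathcal K}$.

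\paragraph{Step 2 (No eigenvalue is missed).}
Let $\zeta\in\mathcal Z$, and suppose that every root of $\hat q$ is at distance at least $L^{-2}/4$ from $\zeta$. As in Step 1, choose a disc $U$ about $\zeta$, with radius in $[L^{-2}/16,L^{-2}/8]$, whose boundary is at distance at least $L^{-4}$ from the roots of $q^*$. Then $\hat R_j(U)=0$, so $\|\mathcal H(U)\|\le K\Delta_T^*$ by Lemma~\ref{lem:pade}. This contradicts Lemma~\ref{lem:hankel}(i). Hence $\zeta$ lies in $U_{\mathcal K}$ for some outer cluster $\mathcal K$, which is active by Step 1.

\paragraph{Step 3 (Composite clusters).}
Let $\mathcal K$ be outer and active. Suppose first that $U_{\mathcal K}$ contains $\rho^\alpha$ with $|\alpha|\ge2$. Then $|\rho^\alpha|\ge\varrho/2$, so $|\alpha|$ is bounded and every eigenvalue in the product belongs to $\mathcal Z$. By Step 2, each of them is within $2/L$ of an active center. The center of $\mathcal K$ is thus within $K/L$ of a product of active centers, and $\mathcal K$ is composite.

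Suppose next that $U_{\mathcal K}$ meets $\mathcal Z$, and consider any product of two or more active centers. If its modulus is below $\varrho$, it is at distance at least $\varrho$ from $\mathcal Z$. Otherwise all its factors are centers of outer clusters, and so lie within $2/L$ of $\mathcal Z\cup\mathcal P$. They have modulus at most $\kappa+2/L$, so their number is bounded, and the product is within $K/L$ of $\mathcal P$. As $\mathcal P$ is bounded away from $\mathcal Z$, the cluster $\mathcal K$ is not composite.

\paragraph{Step 4 (Conclusion).}
By Steps 1--3 and Lemma~\ref{lem:hankel}(i), the non-composite outer clusters of rank at least $J$ are exactly those whose neighborhoods contain eigenvalues of $\V$. These neighborhoods cover the spectrum of $\V$ and contain no other pole of $G$. The ranks sum to $pN$. Clusters that are not outer come later in the ordering, so the estimator selects exactly these clusters.

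There are at most $pC$ of them. By \eqref{eq:res}, $\hat{\mathcal X}$ and $\hat{\mathcal Y}$ are within $K\Delta_T^*$ of the real matrices $\mathcal X$ and $\mathcal Y$ of Lemma~\ref{lem:hankel}(ii). That lemma gives part (i). Part (ii) follows because $\hat D_c-D_c=O_p(T^{-1/2})$, by Lemma~\ref{lem:acov}.

For the corollary, $\Delta_T=o(\tau_T)$, and $\tr(D_cD_d^{-1})$ has a positive limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb the law of the factor so as to cancel the first-order effect of an edge.

\paragraph{Step 1 (The null model).}
Let $\varepsilon_t$ have mean zero, nonsingular covariance and finite support, with distinct support points having distinct blocks in region 1. Put $\xi_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k}$. For small $\rho>0$, the continuous map $(\varepsilon_t,\varepsilon_{t-1},\ldots)\mapsto\xi_{t,1}$ is injective, because the first differing term dominates the remaining ones. It is then a homeomorphism onto a compact, totally disconnected set $\mathcal S\subset\R^J$.

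Let $e_t$ be i.i.d.\ with the uniform law $\nu$ on $[-1,1]$, independent of the errors. Let $\lambda\in(0,\infty)^J$ have rationally independent entries, put $\bar\lambda=(\lambda',0')'\in\R^N$, and set
\[
Y_t=\xi_t+\bar\lambda e_t.
\]
This is \eqref{eq:var}--\eqref{eq:factor} with $V_1=\rho I_C$, $f_t=(e_t,e_{t-1})'$, $\Lambda=(\bar\lambda,-\rho\bar\lambda)$ and nilpotent $\Phi$. Assumptions A, B, C(i) and D hold.

Now multiply $\varepsilon_t$ and $\lambda$ by a small common constant $\tau$. The weights are then close to $1/(J+1)$. The left eigenvectors of $A$ for $\rho$ correspond to the linear functionals of $\xi_t$. Moreover,
\[
\Cov\{\xi_t,g(Y_t)\}=\Cov(\xi_t,\xi_t)\nabla g(0)+O(\tau^3),
\]
where the first term is $\tau^2$ times a fixed nonsingular matrix. So C(ii) holds for small $\tau$, which we now fix.

\paragraph{Step 2 (The alternatives).}
Change the $(1,2)$ entry of $V_1$ to $\theta$. The solution $\xi^\theta_t$ driven by the same errors differs from $\xi_t$ only in region 1, where
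\[
\xi^\theta_{t,1}=\xi_{t,1}+\theta\sum_{k\ge0}\rho^k\xi_{t-1-k,2}=\xi_{t,1}+\theta\,\psi(\xi_{t,1}).
\]
Here $\psi$ is a continuous function on $\mathcal S$, by Step 1. Give $e_t$ the law $(1+\theta a)\nu$, where $a$ is bounded and $\int a\,d\nu=0$, and put $Y_t=\xi_t^\theta+\bar\lambda e_t$. The first column of $V_1$ has not changed, so neither have $\Lambda$ and $\Phi$. If $\theta\to0$ and $\theta\|a\|_\infty\to0$, then $B$ and $D$ converge to their null values, and the sequence is regular.

\paragraph{Step 3 (Cancellation).}
Generate each draw by first drawing its mixture label. Revealing the labels and all the errors can only increase the total variation distance. The errors have the same law in both models. Given the errors, the cells are independent, and only those of region 1 have different laws.

Let $\Psi(y)$ be the vector of monomials $\pi(y)^\beta$ with $1\le|\beta|\le n$. Given $Y_{t,1}=y$, the probability of each vector of $n$ labels is an affine function of $\Psi(y)$, and it is bounded below. For $R\ge1$, Lemma~\ref{lem:dense} provides $a=a_R$ with
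\[
\sup_{\xi\in\mathcal S}\Bigl\|\int\bigl\{\Psi(\xi+\lambda e)a(e)+\nabla\Psi(\xi+\lambda e)\psi(\xi)\bigr\}\nu(de)\Bigr\|\le R^{-2}.
\]
By Taylor's theorem, the label probabilities given the errors differ between the two models by at most $K(\theta R^{-2}+K_R\theta^2)$, where $K_R$ depends on $a_R$.

Take $\theta=R/\sqrt T$. Bounding the Kullback--Leibler divergence in each cell by the $\chi^2$ divergence, the total divergence is at most
\[
K\bigl(R^{-1}+K_RR^2T^{-1/2}\bigr)^2.
\]
Let $R=R_T\to\infty$ so slowly that this bound, $\theta$ and $\theta\|a_R\|_\infty$ all tend to zero. Pinsker's inequality gives the first claim. An estimator with error $O_p(T^{-1/2})$ under both laws would distinguish them with probability tending to one, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\textit{(i).} The first model is the null model of the preceding proof, and we keep its notation. Let $\bar\Psi(\xi)$ and $\Omega(\xi)$ be the mean and covariance of $\Psi(\xi+\lambda e)$ for $e\sim\nu$. Lemma~\ref{lem:dense}, applied to a single point, shows that $\Omega(\xi)$ is nonsingular. By continuity, its inverse is bounded on compact sets. Define
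\[
a_t(e)=\{\bar\Psi(\xi_{t,1})-\bar\Psi(\xi^\theta_{t,1})\}'\,\Omega(\xi^\theta_{t,1})^{-1}\{\Psi(\xi^\theta_{t,1}+\lambda e)-\bar\Psi(\xi^\theta_{t,1})\}.
\]
Then $\int a_t\,d\nu=0$, and $|a_t|\le K\theta\le1$ for a small fixed $\theta>0$. In the second model, given the errors, draw the $e_t$ independently from $(1+a_t)\nu$, and put $Y_t=\xi_t^\theta+\bar\lambda e_t$. Since
\[
\int\Psi(\xi^\theta_{t,1}+\lambda e)\{1+a_t(e)\}\,\nu(de)=\bar\Psi(\xi_{t,1}),
\]
the data have the same law in both models, given the errors.

In both models $\mu=0$, $\Lambda$ has rank one, and $\varepsilon_t$ is independent of the past. Both processes are functions of i.i.d.\ sequences, and hence ergodic. The matrix $EY_tY_t'$ is positive definite at $\theta=0$, and so also for small $\theta$. Thus Assumption E holds.

\textit{(ii).} Choose $n_1$ such that the mean $\bar b_j$ of $b_j$ over any $n_1$ draws from a cell has conditional variance at most $\delta/2$. The conditional second moment of $1-2\bar b_j$ is then at most $1+2\delta$. For $w\in[0,1]$,
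\[
\log(\delta+w)=\log(\delta+\tfrac12)-\sum_{k\ge1}\frac{(1-2w)^k}{k(1+2\delta)^k}.
\]
Let $n_0=2n_1$. From each cell take two disjoint groups of $\lfloor n/n_0\rfloor$ blocks of $n_1$ draws. Within a group, estimate $(1-2w_j)^k$ by the product of $1-2\bar b_j$ over the first $k$ blocks, and truncate the series at $k=\lfloor n/n_0\rfloor$. The estimate of the $k$th term is conditionally unbiased and has conditional $L^2$ norm at most $(1+2\delta)^{-k/2}$.

Since $Y_{t,c,j}=\log(\delta+w_{t,c,j})-\log(\delta+w_{t,c,J+1})$, we obtain estimates $\check Y^{(1)}_t$ and $\check Y^{(2)}_t$. Given the latent process, they are independent, have bounded second moments, and have bias $O\{\exp(-\gamma n)\}$. Form $\check Z_t^{(1)}$ and $\check Z_t^{(2)}$ from them. For a $C\times pC$ matrix $U$, put
\[
\check\Sigma=\frac1T\sum_{t>p}\check Z^{(1)}_t\check Z^{(2)\prime}_t,\qquad
Q(U)=\frac1T\sum_{t>p}\check Y^{(1)}_t\check Z^{(2)\prime}_t-(U\otimes I_J)\check\Sigma.
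\]
Let $\check V$ minimize $\sigma_k\{Q(U)\}$, the $k$th largest singular value, with $k=\lceil J/2\rceil$.

Put $\iota_T=T^{-1/2}+\exp(-\gamma n)$. Given the latent process, the summands are $p$-dependent with bounded second moments, and $Y_t$ is bounded. Both averages are therefore within $O_p(\iota_T)$ of their latent counterparts. Also $T^{-1}\sum_t\varepsilon_tZ_t'=O_p(T^{-1/2})$, as an average of martingale differences. Hence
\[
Q(V)=\frac1T\sum_{t>p}(\mu+\Lambda f_t)Z_t'+O_p(\iota_T).
\]
The first term has rank less than $k$, so $\sigma_k\{Q(V)\}=O_p(\iota_T)$.

The largest singular value of $(U-V)\otimes I_J$ is repeated $J$ times, and $2k-1\le J$. Weyl's inequality gives
\[
\|U-V\|\,\sigma_{\min}(\check\Sigma)\le\sigma_{2k-1}\{Q(U)-Q(V)\}\le\sigma_k\{Q(U)\}+\sigma_k\{Q(V)\}.
\]
With probability tending to one, $\sigma_{\min}(\check\Sigma)$ is bounded below, after enlarging $n_0$ if necessary while keeping the blocks as above. Then a minimizer exists, and $U=\check V$ gives the claim.
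\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\textit{(i).} Consider $\det V_p$, the discriminant of $\chi$, and, for each $k\ge2$, the resultant of $\chi$ and $\prod_{|\alpha|=k}(z-\rho^\alpha)$. These are countably many polynomials in the free entries. For stable values, Assumption B holds when none of them vanishes. None vanishes identically: take diagonal $V_k$ and $\Phi$ for which $\rho_1,\ldots,\rho_m$ are distinct points of $(0.8,0.85)$.

\textit{(ii).} Put $B^*=\Cov(S_t,Y_t)$. In the Gaussian case, Stein's identity gives $B=B^*D$. In the bounded case, the rescaled weights are nonnegative, because each $\pi_j$ is log-concave and so the admissible values of $Y_t$ form a convex set. The matrix $\tau^{-1}\Cov\{S_t,g(EY_t+\tau HS_t)\}$ is real analytic in $\tau$ on a neighborhood of $[0,1]$, and equals $B^*\nabla g(EY_t)$ at zero. Condition C(ii) asks that finitely many matrices, depending linearly on this one, have full rank. They do at $\tau=0$, and hence at all but finitely many $\tau\in[0,1]$.
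\end{proof}

\subsection{Auxiliary results}

Lemmas~\ref{lem:filter}--\ref{lem:pade} concern a regular sequence and large $T$. The first two do not use Assumption D, so they apply to any fixed model satisfying Assumptions A--C. We repeatedly use the following identity, valid for a bounded sequence $\Gamma$, a polynomial $q$ and $|z|>1$:
\begin{equation}
q(z)\sum_{h\ge1}\Gamma(h)z^{-h}
=\sum_{1\le h\le j\le\deg q}q_j\Gamma(h)z^{j-h}+\sum_{h\ge1}(q\star\Gamma)(h)z^{-h}.
\label{eq:split}
\end{equation}

\begin{lemma}[Annihilation]
\label{lem:filter}
Let $q^{(\ell)}(z)=\prod_{1\le|\alpha|\le\ell}(z-\rho^\alpha)$. There are constants $\ell_0$ and $\gamma$ such that
\begin{equation}
\|(q^{(\ell)}\star\Gamma)(h)\|\le\exp(-\gamma\ell^{m+1})\,\kappa^{(\ell+1)h},\qquad \ell\ge\ell_0,\ h\ge1.
\label{eq:annihilate}
\end{equation}
Moreover,
\begin{equation}
G(z)=DHA(zI-A)^{-1}B+\tilde G(z),
\label{eq:G}
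\end{equation}
where $\tilde G$ is meromorphic on $\mathbb C\setminus\{0\}$ with poles only in $\mathcal P$.
\end{lemma}

\begin{proof}
For a smooth function $F$ of the state, define
\[
PF(s)=EF(As+\eta_t),\qquad
\langle F\rangle_k=E\nabla^kF(S_t),\qquad
[F]_k=\sup_s\|\nabla^kF(s)\|,
\]
where the norm of a multilinear form is its supremum over real unit vectors. Differentiation under the expectation and stationarity give
\begin{equation}
\langle PF\rangle_k=\langle F\rangle_kA^{\otimes k},\qquad[PF]_k\le\kappa^k[F]_k.
\label{eq:intertwine}
\end{equation}

\paragraph{Step 1 (Functions with vanishing mean derivatives).}
Suppose that $\langle F\rangle_k=0$ for $0\le k\le\ell$. Let $S^0,\ldots,S^{\ell+1}$ be copies of $S_t$, and let $U_1,\ldots,U_{\ell+1}$ be uniform on $[0,1]$, all independent. Put $X_0=S^0$ and $X_k=U_kX_{k-1}+(1-U_k)S^k$. For $0\le k\le\ell$ and fixed $s$,
\begin{align*}
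\nabla^kF(s)&=E\{\nabla^kF(s)-\nabla^kF(S^{k+1})\}\\
&=E\,\nabla^{k+1}F\bigl(U_{k+1}s+(1-U_{k+1})S^{k+1}\bigr)[\,\cdot\,,s-S^{k+1}].
\end{align*}
Applying this for $k=0,\ldots,\ell$ in turn gives
\[
F(S^0)=E\bigl\{\nabla^{\ell+1}F(X_{\ell+1})[X_0-S^1,\ldots,X_\ell-S^{\ell+1}]\bigm|S^0\bigr\}.
\]
Each difference has norm at most $2\max_i\|S^i\|$. By Assumption A and Minkowski's inequality,
\begin{equation}
E\|F(S_t)\|\le2^{\ell+1}(\ell+2)\,E\|S_t\|^{\ell+1}\,[F]_{\ell+1}\le\ell^{K\ell}[F]_{\ell+1},\qquad\ell\ge2.
\label{eq:poincare}
\end{equation}

\paragraph{Step 2 (Tensor powers).}
We claim that $\prod_{|\alpha|=k}(A^{\otimes k}-\rho^\alpha I)=0$. Multiplication by $z$ on the $m$-dimensional algebra $\mathbb C[z]/(\chi)$ has eigenvalues $\rho_1,\ldots,\rho_m$. Multiplication by $z^{\otimes k}$ on the symmetric $k$-tensors over this algebra therefore has characteristic polynomial $\prod_{|\alpha|=k}(\,\cdot-\rho^\alpha)$. Apply the Cayley--Hamilton theorem to the tensor $1^{\otimes k}$. Substituting $A$ for $z$, which is allowed because $\chi(A)=0$, proves the claim.

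\paragraph{Step 3 (Filtering the nonlinear part).}
Now let
\[
F(s)=g(EY_t+Hs)-Eg(Y_t)-DHs,
\]
so that $\langle F\rangle_0=0$ and $\langle F\rangle_1=0$. By the Markov property,
\[
\Gamma(h)=DHA^hB+\tilde\Gamma(h),\qquad\tilde\Gamma(h)=E\{P^hF(S_t)\,g(Y_t)'\}.
\]
If $|\mathrm{Im}\,y_j|\le1$ for all $j$, the real part of $1+\sum_j\exp(y_j)$ is at least $\cos(1)\{1+\sum_j|\exp(y_j)|\}$. So $g$ is bounded and holomorphic there, and Cauchy's estimate gives $[F]_k\le(Kk)^k$ for $k\ge1$.

Put $\tilde q(z)=\prod_{2\le|\alpha|\le\ell}(z-\rho^\alpha)$ and $F_h=P^h\tilde q(P)F$. By \eqref{eq:intertwine} and Step 2, $\langle F_h\rangle_k=0$ for $0\le k\le\ell$. Also, by \eqref{eq:intertwine}, each factor $P-\rho^\alpha$ multiplies $[\,\cdot\,]_{\ell+1}$ by at most $\kappa^{\ell+1}+|\rho^\alpha|\le2\kappa^{|\alpha|}$. As $g$ is bounded, \eqref{eq:poincare} yields
\[
\|(\tilde q\star\tilde\Gamma)(h)\|\le KE\|F_h(S_t)\|
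\le\ell^{K\ell}\,\kappa^{(\ell+1)h}\prod_{2\le|\alpha|\le\ell}2\kappa^{|\alpha|}.
\]
The product has $O(\ell^m)$ factors, and the sum of the $|\alpha|$ is of exact order $\ell^{m+1}$. For large $\ell$, the bound is thus at most $\exp(-\gamma\ell^{m+1})\kappa^{(\ell+1)h}$. Since $q^{(\ell)}=\chi\tilde q$, $\chi(A)=0$ and $\|\chi\|_1\le2^m$, this proves \eqref{eq:annihilate}.

Finally, let $\tilde G$ be the generating function of $\tilde\Gamma$. By \eqref{eq:split}, $\tilde q\tilde G$ extends holomorphically to $|z|>\kappa^{\ell+1}$. Letting $\ell\to\infty$ proves \eqref{eq:G}.
\end{proof}

\begin{lemma}[Residues at the eigenvalues]
\label{lem:hankel}
There is $\gamma>0$ such that $\mathcal Z$ is at distance more than $\gamma$ from $\mathcal P$, and the following hold.
\begin{enumerate}[(i)]
\item Let $U$ meet $\mathcal Z$ and have diameter at most $\gamma$. The rank of $\mathcal H(U)$ is the total algebraic multiplicity of the eigenvalues of $A$ in $U$, and its nonzero singular values are at least $\gamma$. Either all these eigenvalues belong to $\V$ and the rank is at least $J$, or all belong to $\Phi$ and the rank is less than $J$.
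\item Define $\mathcal X$ and $\mathcal Y$ as in \eqref{eq:YW}, using the residues of $z^jG(z)$ summed over the spectrum of $\V$. Then $\mathcal Y=(W_1,\ldots,W_p)\mathcal X$, and $\mathcal X$ has full row rank with singular values at least $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only boundedly many $\alpha$ have $|\rho^\alpha|\ge\varrho$. The separation therefore follows from Assumption B(iii) for the limit and continuity of eigenvalues. Let $\Pi_U$ be the spectral projection of $A$ for the eigenvalues in $U$. For the sets $U$ in (i) and (ii), \eqref{eq:G} gives
\[
R_j(U)=DHA^{j+1}\Pi_UB,\qquad\mathcal H(U)=\mathcal O\,\Pi_U\,\mathcal C.
\]
Here $\mathcal O$ has block rows $DHA^{i+1}$, $0\le i<pN$, and $\mathcal C=(B,AB,\ldots,A^{pN-1}B)$.

Consider first the limit matrices. Let $\Pi$ be a spectral projection for nonzero eigenvalues, of rank at most $pN$. We claim that $\mathcal O$ is injective on the range of $\Pi$, and that $\Pi\mathcal C$ maps onto this range.

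By the Cayley--Hamilton theorem, the kernel of $\mathcal O$ within the range is $A$-invariant. If it is nontrivial, it contains an eigenvector $s$ with $Hs=0$ and eigenvalue $\zeta\ne0$. The companion structure forces all the $Y$-blocks of $s$ to vanish. Its factor block $v$ then satisfies $\Phi v=\zeta v$ and $\Lambda v=0$, contrary to C(i). Similarly, the linear functionals on the range of $\Pi$ that vanish on the range of $\Pi\mathcal C$ form an $A$-invariant space. If it is nontrivial, it yields a left eigenvector of $A$ that annihilates $B$, contrary to C(ii). This proves the claim.

\textit{(i).} For small $\gamma$, the eigenvalues in $U$ are all close to a single nonzero eigenvalue $\zeta_0$ of the limit. Let $\Pi^0$ be the spectral projection of $A$ for a small fixed disc about $\zeta_0$. It converges along the sequence, and its rank is at most $pN$ by B(ii). By the claim, $\mathcal O$ is uniformly bounded below on the range of $\Pi^0$. Also, each $s$ in this range equals $\Pi^0\mathcal Cx$ for some $x$ that depends linearly on $s$ and has $\|x\|\le K\|s\|$.

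For $s$ in the range of $\Pi_U=\Pi_U\Pi^0$, we get $\|\mathcal H(U)x\|=\|\mathcal Os\|\ge\gamma\|x\|$. So at least $\mathrm{rank}\,\Pi_U$ singular values of $\mathcal H(U)$ are $\gamma$ or more, and the factorization shows that the others vanish. The last assertion follows from B(ii), since each eigenvalue of $\V\otimes I_J$ has multiplicity at least $J$.

\textit{(ii).} Let $\Pi$ be the projection for the spectrum of $\V$, which lies in $\mathcal Z$ by B(i). By B(ii), its range is the subspace with zero factor block, which we identify with $\mathbb C^{pN}$. There $A$ acts as $\V\otimes I_J$, the $k$th block of $A^{p-1}s$ is $HA^{p-k}s$, and
\[
HA^ps=\sum_{k=1}^p(V_k\otimes I_J)HA^{p-k}s.
\]
Hence $\mathcal Y=(W_1,\ldots,W_p)\mathcal X$ and $\mathcal X=(I_p\otimes D)(\V\otimes I_J)^p\,\Pi\mathcal C$. By the claim and B(i), $\mathcal X$ converges to a matrix of full row rank.
\end{proof}

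\begin{lemma}[Sample moments]
\label{lem:acov}
With probability tending to one, $\max_{1\le h\le2L}\|\hat\Gamma(h)-\Gamma(h)\|\le\epsilon_T$. Under the condition of Theorem~\ref{thm:rate}(ii), $\hat D_c-D_c=O_p(T^{-1/2})$.
\end{lemma}

\begin{proof}
The summands $O_{t+h,c}O_{t,d}'$ are bounded and have conditional mean $g(Y_{t+h,c})g(Y_{t,d})'$. The summands at $t$ and $t'>t+h$ use different cells, so their covariance is that of their conditional means. Replace $S_{t+h}$ by an independent copy and keep the later innovations. This makes the second conditional mean independent of the first. Since $g$ is Lipschitz, it changes that mean by $O(\kappa^{t'-t-h})$ in $L^1$. The covariance is thus $O(\kappa^{t'-t-h})$.

By Assumption D, each average has variance $O(h/T)$. The same argument gives variance $O(1/T)$ for $\bar O_c$ and $\hat D_c$. Therefore $E\sum_{h\le2L}\|\hat\Gamma(h)-\Gamma(h)\|^2=O(L^2/T)=o(\epsilon_T^2)$, and Markov's inequality completes the proof.
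\end{proof}

\begin{lemma}[Stable continuation]
\label{lem:pade}
Let $\ell\ge\ell_0$ be the smallest integer for which the factor $\exp(-\gamma\ell^{m+1})$ in \eqref{eq:annihilate} is at most $\epsilon_T$. Put $q^*=q^{(\ell)}$ and $M=\deg q^*$. Then $M=O(L^{m/(m+1)})$, and on the event of Lemma~\ref{lem:acov} the following hold.
\begin{enumerate}[(i)]
\item $\hat q$ exists and $\hat M\le M$.
\item Let $U\subset\{\varrho/2\le|z|\le2\}$ be a finite union of open discs. Suppose that its boundary has length at most one and is at distance at least $L^{-4}$ from all roots of $\hat qq^*$. Then
\[
\|\hat R_j(U)-R_j(U)\|\le L^{9M}\epsilon_T,\qquad0\le j\le2pN.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ell\asymp L^{1/(m+1)}$ and $M=\binom{\ell+m}{m}-1$, which gives the order of $M$. In particular, $M\le L$. The polynomial $q^*$ is real and monic with roots in the unit disc, so $\|q^*\|_1\le2^M$. For $h\le L$, \eqref{eq:annihilate} gives $\|(q^*\star\hat\Gamma)(h)\|\le\epsilon_T+2^M\epsilon_T$. Thus $q^*$ is feasible in Step 2 of the estimator, which proves (i).

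For (ii), put $\Xi=\hat q\star\Gamma$. The constraints on $\hat q$ give
\[
\|\Xi(h)\|\le3\cdot2^M\epsilon_T,\qquad1\le h\le L.
\]
Filters commute, so \eqref{eq:annihilate} also gives
\[
\|(q^*\star\Xi)(h)\|=\|\{\hat q\star(q^*\star\Gamma)\}(h)\|\le2^M\epsilon_T\,\kappa^{(\ell+1)h},\qquad h\ge1.
\]
Apply \eqref{eq:split} first to $(\hat q,\Gamma)$ and then to $(q^*,\Xi)$. This yields
\begin{align*}
q^*(z)\hat q(z)\{G(z)-\hat G(z)\}
&=q^*(z)\sum_{1\le h\le j\le\hat M}\hat q_j\{\Gamma(h)-\hat\Gamma(h)\}z^{j-h}\\
&\quad+\sum_{1\le h\le j\le M}q^*_j\,\Xi(h)z^{j-h}+\sum_{h\ge1}(q^*\star\Xi)(h)z^{-h}.
\end{align*}
By analytic continuation, the identity holds for $|z|>\kappa^{\ell+1}$. For large $T$ we have $2\kappa^{\ell+1}\le\varrho/2$. On $\varrho/2\le|z|\le2$, the three terms then have norms at most $M12^M\epsilon_T$, $3M8^M\epsilon_T$ and $2^M\epsilon_T$.

On the boundary of $U$ we have $|q^*\hat q|\ge L^{-8M}$, and so $\|G-\hat G\|\le5M12^ML^{8M}\epsilon_T$. Integrating $z^j(G-\hat G)$ over this boundary proves (ii), since $2^{2pN}\cdot5M12^M\le L^M$ for large $T$.
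\end{proof}

\begin{lemma}[Perturbations of the factor law]
\label{lem:dense}
Let $\mathcal S\subset\R^J$ be compact and totally disconnected, and let $\lambda\in(0,\infty)^J$ have rationally independent entries. Let $\nu$ be uniform on $[-1,1]$, and put $\Psi(y)=(\pi(y)^\beta)_{1\le|\beta|\le n}$. The functions
\[
\xi\mapsto\int\Psi(\xi+\lambda e)\,a(e)\,\nu(de),\qquad a\text{ bounded},\quad\int a\,d\nu=0,
\]
are uniformly dense among the continuous vector-valued functions on $\mathcal S$ of the same dimension.
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to show that finite signed measures $(\mu_\beta)$ on $\mathcal S$ that annihilate all these functions are zero. For such measures, the function
\[
e\mapsto\sum_\beta\int\pi(\xi+\lambda e)^\beta\mu_\beta(d\xi)
\]
is constant on $[-1,1]$. It is real analytic on $\R$ and tends to zero as $e\to-\infty$, so it vanishes identically.

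When $\sum_j\exp(y_j)<1$, the negative binomial series gives
\[
\pi(y)^\beta=\sum_{\alpha\ge\beta}\frac{(-1)^{|\alpha|-|\beta|}(|\alpha|-1)!}{(|\beta|-1)!\,(\alpha-\beta)!}\exp(\alpha'y).
\]
For large negative $e$, we thus obtain an absolutely convergent Dirichlet series in the terms $\exp(e\,\alpha'\lambda)$ whose sum is zero. The exponents $\alpha'\lambda$ are distinct and tend to infinity, so every coefficient vanishes.

Change variables to $z_j=\exp(\xi_j)$, and put $\tilde\mu_\beta=(-1)^{|\beta|}z^\beta\mu_\beta/(|\beta|-1)!$. These are measures on the image $\tilde{\mathcal S}$ of $\mathcal S$. The vanishing of the coefficient with index $\alpha$ says that
\begin{equation}
\sum_{1\le|\beta|\le n}\int\partial^\beta Q(z)\,\tilde\mu_\beta(dz)=0
\label{eq:jets}
\end{equation}
for $Q(z)=z^\alpha$. This also holds for constant $Q$. Polynomials are dense in $C^n$ on a cube, so \eqref{eq:jets} holds for every smooth $Q$.

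We use induction on $|\beta|$, assuming that the measures of lower order vanish. Let $\mathcal A$ be an open and closed subset of $\tilde{\mathcal S}$. Take $Q$ equal to $z^\beta$ near $\mathcal A$ and to zero near $\tilde{\mathcal S}\setminus\mathcal A$. Every derivative of $z^\beta$ of order at least $|\beta|$, other than $\partial^\beta$, is zero. So \eqref{eq:jets} gives $\tilde\mu_\beta(\mathcal A)=0$. Since $\tilde{\mathcal S}$ is compact and totally disconnected, these sets form an algebra that generates its Borel sets. Hence $\tilde\mu_\beta=0$, and so $\mu_\beta=0$.
\end{proof}

\end{document}
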